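# A Short Proof of the Approximation Theorem for Smooth Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arora, Karger and Karpinski showed that a feasible 0/1 program whose objective and constraints are *smooth* polynomials of constant degree can be solved, up to small additive errors, in polynomial time. We give a short, self-contained proof with the same running time. The algorithm is deterministic and uses no sampling, no linear programming and no recursion on the degree. It starts at the center of the cube, tries all short sequences of steps along coefficient vectors of the gradients, and rounds the points it reaches.

For $n$ variables, degree $d$ and polynomially many constraints, the error is $\epsilon n^d$ in the objective, $\epsilon n^{d'}$ in constraints of degree $d'>1$, and $O(\sqrt{n\log n})$ in linear constraints. The original statement writes the last error as $O(\epsilon\sqrt{n\log n})$. We show that the $\epsilon$ there must be read as a constant absorbed by the $O$, unless $\mathcal{NP}=\mathcal{RP}$.

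## 1 Introduction

A *polynomial time approximation scheme* (PTAS) comes within a factor $1+\epsilon$ of the optimum, in polynomial time for each fixed $\epsilon>0$. Many basic optimization problems have no such scheme unless $\mathcal P=\mathcal{NP}$. Their *dense* instances are often easier, because the optimum is so large that an additive approximation suffices.

Arora, Karger and Karpinski [AKK99] captured this in one theorem about integer programs with polynomial objectives and constraints. Their proof guesses the optimum solution on a random sample of variables, uses the sample to estimate a recursively defined family of polynomials, and builds a linear program from the estimates. The solution of that program is rounded at random, and the sampling is derandomized with expander walks.

This paper derives the theorem from three elementary lemmas. The complete proof is Section 3.

### 1.1 Applicable Optimization Problems

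The theorem yields PTASs for dense instances of MAX-CUT, MAX-DICUT, MAX-$k$-SAT for constant $k$, and DENSE-$k$-SUBGRAPH for $k=\Omega(n)$, among others. The reductions in [AKK99, Section 4] use it as a black box, so we do not repeat them. Small bisections and multiway cuts are treated there by separate arguments, which we do not address.

### 1.2 Our Methods

Let $a$ be an optimum solution and let $x$ be any point of the cube $[0,1]^n$. The gradients of the input polynomials are combinations of polynomially many fixed vectors, which we call *test vectors*. One of two things happens.

- The difference $a-x$ has small inner product with every test vector. Then, by the mean value theorem, every input polynomial has nearly the same value at $x$ as at $a$.
- Some test vector has large inner product with $a-x$. Then a step along that vector lowers the squared distance to $a$ by $\Omega(\epsilon^2 n)$.

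The squared distance from the center of the cube to $a$ is $n/4$, so the second case can occur only $O(1/\epsilon^2)$ times. We do not know the right test vectors, but we can try every sequence of this length.

Linear constraints must be met more accurately, which takes many more steps. These steps need no guessing, since a violated linear constraint tells us a direction in which $a$ lies.

### 1.3 Smooth Integer Programs

The following definitions are those of [AKK99].

**Definition 1.1.** A polynomial of degree $d$ in $n$ variables is *$c$-smooth* if, for every $i$, the coefficients of its degree-$i$ monomials have absolute value at most $cn^{d-i}$.

**Definition 1.2.** A *$c$-smooth degree-$d$ polynomial integer program* (PIP) has the form

$$
\begin{aligned}
\text{maximize}\quad & p_0(x)\\
\text{subject to}\quad & l_j\le p_j(x)\le u_j \qquad (j=1,\dots,K),\\
& x\in\{0,1\}^n,
\end{aligned}
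$$

where each $p_j$ is $c$-smooth of degree $d_j$, with $1\le d_j\le d$. A point $z$ satisfies constraint $j$ *to within* $\Delta$ if $l_j-\Delta\le p_j(z)\le u_j+\Delta$.

We allow the top coefficients of $p_j$ to vanish. To minimize, negate $p_0$. We assume $n\ge2$ and $K\ge1$, adding a vacuous constraint if necessary.

**Theorem 1.3** ([AKK99, Theorem 1.10]). *Let $0<\epsilon\le cd$ and $N=dKn^d$. There is a deterministic algorithm that, given a feasible $c$-smooth degree-$d$ PIP with $n$ variables, $K$ constraints and optimum $OPT$, finds $z\in\{0,1\}^n$ such that*

1. *$p_0(z)\ge OPT-\epsilon n^d$;*
2. *$z$ satisfies every constraint of degree $d'>1$ to within $\epsilon n^{d'}$;*
3. *$z$ satisfies every linear constraint to within $4c\sqrt{n\ln N}$.*

*It uses $O(N^t)$ arithmetic operations, where $t=4e^2c^2d^2/\epsilon^2$.*

*Remark.* The exponent $t$ is that of the randomized algorithm in [AKK99]. If $\epsilon>cd$, run the algorithm with $\epsilon=cd$.

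*Remark.* The proof in [AKK99] takes $c,d$ constant and $K=\mathrm{poly}(n)$. In that setting the error in item 3 is $O(\sqrt{n\log n})$. It is stated there as $O(\epsilon\sqrt{n\log n})$, which is the same bound for fixed $\epsilon$. The rounding lemma used there gives an error that does not shrink with $\epsilon$. Section 4 shows that this is unavoidable unless $\mathcal{NP}=\mathcal{RP}$.

### 1.4 Related Work

Fernandez de la Vega [FdlV96] independently found a sampling scheme for dense MAX-CUT. The method of [AKK99] has been extended to sparser instances [FLP16] and to algorithms with predictions [BEX24].

Other approaches to dense problems use weak regularity [FK99], property testing [GGR98], a greedy algorithm with a martingale analysis [MS08], or linear programming hierarchies [YZ14]. These address constraint satisfaction, partition and assignment problems, rather than programs with arbitrarily many polynomial constraints. On those problems several of them are much faster than our algorithm.

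Recently Bernasconi, Castiglioni, Celli and Farina [BCCF26] constructed covers of the joint values of many bounded-range polynomials over a polytope. Their setting is broader and their covers have quasi-polynomial size. Their proof uses sampling, recursive degree reduction and linear programming.

Our tools are classical.

- Lemma 3.3 is the basic step of the relaxation method [Agm54, MS54] and of the perceptron analysis [Nov62].
- Iterating that step approximates any bounded vector, against a family of tests, by a short clipped combination of the tests. This is weak regularity [FK99] in the abstract form due to Trevisan, Tulsiani and Vadhan [TTV09], and it is the idea closest to ours. It is also used in private data release [GRU12].
- Lemma 3.2 is a version of Raghavan's pessimistic estimators [Rag88].

What we add is the way these are applied. We approximate the *unknown solution* rather than the input, with the coefficient vectors of the gradients as tests. There are few enough tests to try them all, and the same potential function also enforces the linear constraints.

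### 1.5 Paper Organization

Section 2 illustrates the method on MAX-CUT and is not needed later. Section 3 proves Theorem 1.3. Section 4, which is independent of that proof, shows that the error in the linear constraints has the right order.

## 2 Our Techniques: An Overview

A comment on notation: for $y\in\mathbb R^n$, we write $[y]$ for the point of $[0,1]^n$ obtained by clipping each coordinate of $y$ to $[0,1]$. The all-ones vector is $\mathbf 1$.

Let a graph have adjacency matrix $A$, with rows $A_v$. The value of a cut $x\in\{0,1\}^n$ is $p(x)=\langle \mathbf 1-x,Ax\rangle$. If $a$ is a maximum cut and $x\in[0,1]^n$, then

$$
p(a)-p(x)=\langle \mathbf 1-a-x,\;A(a-x)\rangle\le\sum_v|\langle A_v,a-x\rangle| .
$$

So if $p(x)<p(a)-\epsilon n^2$, one of the $2n$ vectors $f=\pm A_v$ has $\langle f,a-x\rangle>\epsilon n$. Expanding the square shows that the move from $x$ to $[x+\epsilon f]$ lowers $\|a-x\|_2^2$ by more than $\epsilon^2n$.

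Starting from $\frac12\mathbf 1$, some sequence of at most $1/(4\epsilon^2)$ such moves therefore reaches a point with $p(x)\ge p(a)-\epsilon n^2$. We try all sequences and keep the best point. Since $p$ is affine in each variable, the coordinates can be rounded one at a time without lowering $p$. This is already a PTAS for dense MAX-CUT.

## 3 Approximating Smooth Integer Programs

The general algorithm has the same three elements. Section 3.1 finds the test vectors, Section 3.2 rounds a point while nearly preserving all tests, and Section 3.3 analyzes one move.

### 3.1 Test Vectors

Let $p$ be $c$-smooth of degree $d$. Grouping the terms of its gradient by monomial defines vectors $f^m\in\mathbb R^n$ through

$$
\nabla p(x)=\sum_{k=0}^{d-1}(k+1)\,c\,n^{d-1-k}\sum_{\deg m=k} m(x)\,f^m , \tag{1}
$$

where $m$ ranges over monomials. We call the vectors $\pm f^m$ the *test vectors* of $p$. A linear polynomial has just the test vectors $\pm\nabla p/c$.

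**Lemma 3.1.** *Every test vector lies in $[-1,1]^n$. If $n\ge3$, then for all $x,y\in[0,1]^n$,*

$$
|p(x)-p(y)|\le 2cd\,n^{d-1}\max_m|\langle f^m,x-y\rangle| .
$$

*Proof.* Let $m$ have degree $k$. Its coefficient in $\partial p/\partial x_i$ is the coefficient of $x_im$ in $p$, times the exponent of $x_i$ in $x_im$. This is at most $cn^{d-1-k}(k+1)$ in absolute value, which proves the first claim.

There are $M_k=\binom{n+k-1}{k}$ monomials of degree $k$, and $(k+1)M_k\le 2n^k$. Indeed, this holds for $k=0$ and $k=1$. Passing from $k\ge1$ to $k+1$ multiplies the left side by

$$
\frac{k+2}{k+1}\cdot\frac{n+k}{k+1}\le\frac32\cdot\frac{n+1}2\le n .
$$

By the mean value theorem, $p(x)-p(y)=\langle\nabla p(w),x-y\rangle$ for some $w\in[0,1]^n$. Substitute (1) and use $0\le m(w)\le1$. Each of the $d$ values of $k$ contributes at most $2cn^{d-1}\max_m|\langle f^m,x-y\rangle|$. □

Let $\mathcal F$ be the set of all test vectors of $p_0,\dots,p_K$, and define the seminorm

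$$
\|v\|_{\mathcal F}=\max_{f\in\mathcal F}\langle f,v\rangle=\max_{f\in\mathcal F}|\langle f,v\rangle| .
$$

For $n\ge4$ we have $|\mathcal F|\le 2(K+1)\,d\,n^{d-1}\le N$.

### 3.2 Rounding Fractional Points

**Lemma 3.2.** *Suppose that $|\mathcal F|\le N$, $0<\eta\le\frac12$ and $\eta^2n\ge\ln N$. Given $x\in[0,1]^n$, we can compute in $O(n^2N)$ operations a point $z=\mathtt{Round}(x)\in\{0,1\}^n$ with $\|z-x\|_{\mathcal F}\le2\eta n$.*

*Proof.* For $y\in[0,1]^n$ let

$$
\Phi(y)=\sum_{f\in\mathcal F}\ \prod_{i=1}^n\bigl(1+\eta f_i(y_i-x_i)\bigr).
$$

Then $\Phi(x)=|\mathcal F|\le N$, and $\Phi$ is affine in each $y_i$. Starting from $y=x$, set each coordinate in turn to whichever of $0$ and $1$ gives the smaller $\Phi$. This never increases $\Phi$, so we end at a 0/1 point $z$ with $\Phi(z)\le N$.

All the products are positive, so each is at most $N$. Take logarithms and use $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$. For every $f\in\mathcal F$ we get

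$$
\eta\langle f,z-x\rangle-\eta^2n\le\ln N\le\eta^2n . \qquad\square
$$

### 3.3 Moving Toward an Unknown Solution

**Lemma 3.3.** *Let $a,x\in[0,1]^n$, $f\in[-1,1]^n$ and $\lambda>0$. If $\langle f,a-x\rangle>\lambda n$, then*

$$
\|a-[x+\lambda f]\|_2^2<\|a-x\|_2^2-\lambda^2n .
$$

*Proof.* Clipping moves no coordinate away from $a$. So the left side is at most $\|a-x\|_2^2-2\lambda\langle f,a-x\rangle+\lambda^2\|f\|_2^2$, and $\|f\|_2^2\le n$. □

### 3.4 Proof of the Main Theorem

Put

$$
\delta=\frac{\epsilon}{6cd}\le\frac16,\qquad T=\Bigl\lfloor\frac1{4\delta^2}\Bigr\rfloor,
$$

and choose a rational $\eta>0$ with $\ln N\le\eta^2n\le1.1\ln N$.

If $\eta>\delta$, then $n$ is small, and we solve the PIP exactly by trying all $2^n$ points. So assume $\eta\le\delta$. Then $n\ge36\ln N>4$, so Lemmas 3.1 and 3.2 apply, and $\eta^2n\ge1$.

The algorithm calls $\mathtt{Search}(\frac12\mathbf 1,T)$, shown in Figure 1. Among the recorded points that satisfy item 2 of the theorem, it outputs one that maximizes $p_0$.

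> **Algorithm** $\mathtt{Search}(x,k)$
>
> 1. **While** $x$ violates some linear constraint $j$ by more than $c\eta n$: let $f=\nabla p_j/c$ if $p_j(x)<l_j$, and $f=-\nabla p_j/c$ otherwise, and set $x\leftarrow[x+\eta f]$.
> 2. Record $\mathtt{Round}(x)$.
> 3. **If** $k>0$, call $\mathtt{Search}([x+\delta f],\,k-1)$ for each $f\in\mathcal F$.

Figure 1: The search algorithm

Fix an optimum solution $a$, and let $D(x)=\|a-x\|_2^2\le n$.

*Every recorded point satisfies item 3.* Since $a$ is feasible, each iteration of Step 1 has

$$
c\langle f,a-x\rangle=|p_j(a)-p_j(x)|>c\eta n .
$$

By Lemma 3.3 the iteration lowers $D$ by more than $\eta^2n\ge1$. So the loop stops within $n$ iterations, and then $x$ satisfies every linear constraint to within $c\eta n$. By Lemma 3.2, rounding changes each linear $p_j$ by at most $2c\eta n$. The total error is at most $3c\eta n\le4c\sqrt{n\ln N}$.

*Some recorded point satisfies items 1 and 2.* We claim that some call has $\|a-x\|_{\mathcal F}\le\delta n$ at Step 2. Otherwise every call has an $f\in\mathcal F$ with $\langle f,a-x\rangle>\delta n$. Follow these choices from the root to depth $T$, and make one more such move there. By Lemma 3.3, each of the $T+1$ moves lowers $D$ by more than $\delta^2n$, while Step 1 never raises it. This is impossible, because $D$ starts at $n/4<(T+1)\delta^2n$.

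The point $z$ recorded by that call has $\|a-z\|_{\mathcal F}\le\delta n+2\eta n\le3\delta n$. By Lemma 3.1,

$$
|p_j(z)-p_j(a)|\le2cd\,n^{d_j-1}\cdot3\delta n=\epsilon n^{d_j}\qquad(j=0,\dots,K).
$$

So $z$ satisfies items 1 and 2. Hence the output satisfies all three items.

*Running time.* Let $\rho=(cd/\epsilon)^2\ge1$, so that $t=4e^2\rho>29\rho$. Evaluating all the $p_j$ at one point takes $O(N)$ operations. The search makes at most $2N^T\le2N^{9\rho}$ calls, each costing $O(N^3)$, for a total of $O(N^{12\rho})$. In the case $\eta>\delta$ we have $n<1.1\,\delta^{-2}\ln N=39.6\,\rho\ln N$. Thus $2^n<N^{28\rho}$, and trying all points costs $O(N^{29\rho})$. This proves Theorem 1.3. □

*Remark.* For rational input, the coordinates of all visited points share a denominator of polynomial bit length. So the algorithm is also polynomial in the bit model, for fixed $c,d,\epsilon$.

*Remark.* As in [AKK99], approximate feasibility is enough. If some 0/1 point satisfies each degree-$d'$ constraint to within $\epsilon'n^{d'}$, widen the bounds by that amount and apply the theorem. The widening is added to the errors in items 2 and 3.

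## 4 An $\mathcal{NP}$-Hardness Result

We now show that the error in item 3 cannot be made an arbitrarily small multiple of $\sqrt{n\ln n}$. The reduction adapts the one by which Charikar, Newman and Nikolov [CNN11] proved an $\Omega(\sqrt n)$ gap for discrepancy. Independent signs on blocks supply the extra factor $\sqrt{\log n}$. We use two published facts.

- **[Fei98]** Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\alpha>0$, it is $\mathcal{NP}$-hard to distinguish the satisfiable ones from those in which every assignment falsifies at least an $\alpha$ fraction of the clauses.
- **[ABI86]** One can construct in polynomial time a multiset $H$ of $O(M^2)$ vectors in $\{-1,1\}^M$ such that the coordinates of a uniformly random $h\in H$ are unbiased and 4-wise independent.

**Theorem 4.1.** *There is a constant $\gamma>0$ for which the following is $\mathcal{NP}$-hard. Given $O(n^3)$ linear equations in $n$ variables, with coefficients in $[-5,5]$, distinguish the case that they have a 0/1 solution from the case that every 0/1 vector violates one of them by more than $\gamma\sqrt{n\ln n}$.*

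*Proof.* Take a formula as above with $M$ clauses. Add two 0/1 variables $v_C,w_C$ for each clause $C$, so that there are $n=13M/5$ variables in all. Writing a negated variable $y$ as $1-y$, let

$$
r_C=(\text{sum of the three literals of }C)+v_C+w_C-3 .
$$

A satisfying assignment extends to one with every $r_C=0$. A falsified clause always has $r_C\le-1$.

Split the clauses into $b=\lfloor\log_2M\rfloor$ blocks of size at most $B=\lceil M/b\rceil$. Let $X_k(h)$ be the sum of $h_Cr_C$ over block $k$. For each $h\in H$ and $\sigma\in\{-1,1\}^b$, write the equation $\sum_k\sigma_kX_k(h)=0$, moving the constant term to the right side. There are $O(M^3)$ equations, and each variable has coefficient in $[-5,5]$. They have a 0/1 solution if the formula is satisfiable.

Now fix a 0/1 vector that falsifies at least $\alpha M$ clauses, of which $\nu_k\le B$ lie in block $k$. For a random $h\in H$, we have $E[X_k^2]\ge\nu_k$ and $E[X_k^4]\le3E[X_k^2]^2$. Hölder's inequality, $E[X^2]\le E[|X|]^{2/3}E[X^4]^{1/3}$, gives

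$$
E[|X_k|]\ge\sqrt{\nu_k/3}\ge\nu_k/\sqrt{3B}.
$$

So some $h$ has $\sum_k|X_k(h)|\ge\alpha M/\sqrt{3B}=\Omega(\sqrt{n\ln n})$. Choosing $\sigma_k$ to match the sign of $X_k(h)$ gives an equation violated by this amount. □

These systems are 5-smooth PIPs with zero objective. Suppose that, for every fixed $\epsilon>0$, a randomized polynomial-time algorithm achieved error $C\epsilon\sqrt{n\ln n}$ on the feasible ones, with $C$ independent of $\epsilon$. Running it with $\epsilon<\gamma/C$ and checking its output would show that $\mathcal{NP}=\mathcal{RP}$.

## 5 Conclusion

The proof uses smoothness only to put the test vectors in $[-1,1]^n$ and to bound the total weight in (1). It should therefore apply to other functions whose gradients are combinations, of small total weight, of polynomially many known bounded vectors. It would be interesting to know whether a different potential function gives an equally short proof of the results of [FLP16] for sparser instances.
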